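\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\numberwithin{equation}{section}

\begin{document}
\title{Approximation of ridge functions on arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniform recovery of functions $f=g\circ P$ from point values. The univariate profile $g$ is unknown, and $P$ is an unknown element of a $d$-dimensional space of functions on an arbitrary set. Ridge functions and translated radial functions are special cases. We show that the number of times the profile takes a value controls the dependence on $d$. If $g$ is Lipschitz and at most $k$-to-one, then $(2d/\eps)^{O(k^2)}$ values give accuracy $\eps$ on every domain, with no lower bound on any derivative of $g$. For $k$-valent analytic profiles, the number of values needed on the worst domain has the exact order $d^k$. Under Gaussian noise, a non-constant smooth profile admits a polynomial bound if and only if it has no flat point. For smooth profiles with derivative bounded below by a positive constant, we determine the number of noisy values up to logarithmic factors.
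\end{abstract}

\section{Introduction}

Smoothness alone does not allow us to approximate a function of many variables uniformly from a moderate number of samples \cite{NW}. One therefore looks for structural assumptions which remove this \emph{curse of dimension}. The simplest nonlinear one is that $f$ is a \emph{ridge function} $f(x)=g(\langle a,x\rangle)$, with an unknown vector $a\in\R^d$ and an unknown \emph{profile} $g$. Its recovery from freely chosen samples was studied in \cite{CDDKP,FSV,TC}.

Kolleck and Vyb\'\i ral \cite{KV} examined how far this theory extends to other domains, to noisy measurements and to other inner structures. They treated ridge functions on the cube, noisy ridge functions on the ball, and translated radial functions $g(\|a-x\|_2^2)$. In each case they approximate the gradient of $f$ at the origin by differences, and then sample along a segment. This requires a domain containing these points, and a condition such as $g'(0)>0$. If the condition is simply dropped, the curse returns both on the ball \cite{MUV} and on the cube \cite{DM}. On the ball it can be replaced by analyticity \cite{ZMR}, again by sampling along segments.

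Our aim is to treat all domains and all finite-dimensional inner structures at once. Let $D$ be any set and let $V$ be any $d$-dimensional space of bounded functions on $D$. We consider
\begin{equation}\label{eq:model}
f=g\circ P,\qquad P\in V,\quad \|P\|_\infty\le1.
\end{equation}
The set $D$ may be a manifold, the discrete cube or a finite list of admissible experiments, so that neither gradients nor segments are available. Which property of the profile makes recovery possible in this generality?

Our answer is \emph{bounded valence}. If $g$ is Lipschitz and takes each value at most $k$ times, then a deterministic algorithm reaches the uniform error $\eps$ with
\[
(2d/\eps)^{Ck^2}
\]
exact values, whatever $D$ and $V$ are (Theorem \ref{thm:lip}). The profile need not be monotone, and it may be arbitrarily close to a constant on long intervals. The exponent has to be at least $k$. For $k$-valent analytic profiles we prove that it is exactly $k$, with no logarithmic loss (Theorem \ref{thm:an}).

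Noise changes the answer. A non-constant $C^\infty$ profile allows recovery from polynomially many noisy values on all domains if and only if there is no point at which all its derivatives vanish (Corollary \ref{cor:flat}). For unknown profiles of smoothness $r\ge2$ with $g'\ge\kappa>0$, and noise of variance $\sigma^2$, the number of values needed on the worst domain is
\[
d\Bigl(1+\frac{\sigma^2d}{\eps^2}\Bigr)+\Bigl(\frac{\sqrt d}{\eps}\Bigr)^{1/r}\Bigl(1+\frac{\sigma^2}{\eps^2}\Bigr)
\]
up to logarithmic factors (Theorem \ref{thm:mon}). The factor $\sqrt d$ shows that on general domains the problem does not split into a linear and a univariate one.

Let us describe the closest results known to us on general domains. Without a profile, $2d$ samples give stable recovery of $V$ \cite{KPUU}. For a \emph{known} profile with derivative bounded above and below, polynomial bounds follow from the estimates of the eluder dimension by Russo and Van Roy \cite{RVR}. This dimension is exponential for the profile $\max(t,0)$ \cite{LKFS}. Exact values of a strictly increasing profile answer comparison queries, whose power for learning halfspaces was discovered in \cite{KLMZ}; this is close to our case $k=1$. For $k\ge2$, two values of $f$ no longer tell which value of $P$ is larger. Unknown Lipschitz profiles on finite sets are treated in \cite{ILTW} for the $\ell_p$-error with $p<\infty$, at a cost which grows like $d^{p/2}$ for $p>2$. Noisy recovery with a known monotone profile is studied in \cite{RHJR}.

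Our basic algorithm is standard: it samples wherever two functions consistent with the data still disagree \cite{CAL,RVR}. The work lies in proving that it stops. We use the polynomial method known from sets with few distances or intersection sizes \cite{Ko,FW,Bu}. That method needs linear forms which take few values, whereas the preimage of a short interval under our profiles can be long. We close this gap by a second rank argument, which is applied to Vandermonde determinants and uses only that preimages of disjoint intervals are disjoint.

Section 2 fixes the setting and collects the tools. Section 3 deals with exact measurements and Section 4 with noisy ones. Section 5 applies the results to translated radial functions.

\section{Preliminaries}

\subsection{Notation}

Let $\cG$ be a class of profiles $g\colon[-1,1]\to[-1,1]$. Given a set $D$ and a linear space $V$ of bounded real functions on $D$, we denote by $\cF$ the set of all functions \eqref{eq:model} with $g\in\cG$. An algorithm knows $D$, $V$ and $\cG$. It chooses points $x\in D$ adaptively, possibly at random, and receives $f(x)+\sigma\xi$ with independent $\xi\sim\mathcal N(0,1)$. We count samples only and make no claim about running time.

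\begin{definition}
For $\sigma\ge0$ and $0<\eps\le1$, let $N_\sigma(\eps,d,\cG)$ be the smallest $n$ with the following property. For every $D$ and every $V$ with $\dim V\le d$ there is an algorithm which uses at most $n$ samples and, for each $f\in\cF$, returns $\hat f$ with $\|f-\hat f\|_\infty\le\eps$ with probability at least $3/4$.
\end{definition}

We write $|E|$ for the Lebesgue measure of $E\subset\R$ and $\operatorname{osc}_Ig=\sup_Ig-\inf_Ig$. Positive constants $c,C$ may change from line to line.

\subsection{Almost triangular matrices}

Let $v_1,\dots,v_n\in[-1,1]^R$, $\lambda>0$ and $A_i=\lambda I+\sum_{j<i}v_jv_j^T$. The formula for the determinant of a rank-one update and the inequality of means give
\begin{equation}\label{eq:pot}
\prod_{i=1}^n\bigl(1+v_i^TA_i^{-1}v_i\bigr)=\lambda^{-R}\det A_{n+1}\le(1+n/\lambda)^R.
\end{equation}
The next lemma is a matrix form of a well-known use of \eqref{eq:pot}, cf.\ \cite{RVR}.

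\begin{lemma}\label{lem:rank}
Let $M\in\R^{n\times n}$ have rank at most $R$. Suppose that $|M_{ij}|\le H$ and $|M_{ii}|\ge\gamma>0$ for all $i,j$.
\begin{enumerate}
\item[(i)] If $s>0$ and $\sum_{j<i}M_{ij}^2\le s^2$ for all $i$, then
\[
\Bigl(1+\frac{\gamma^2}{2s^2}\Bigr)^n\le\Bigl(1+\frac{nRH^2}{s^2}\Bigr)^R.
\]
\item[(ii)] If $|M_{ij}|\le\gamma^2/(8HR^{3/2})$ for all $j<i$, then $n<2R$.
\item[(iii)] If $\sum_{j<i}|M_{ij}|\le H$ for all $i$, then $n\le9R^3(H/\gamma)^4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Among the rows of $M$ choose a basis of the row space of maximal volume. By Cramer's rule, all rows have coefficients in $[-1,1]$ in this basis. Hence $M_{ij}=\langle u_i,v_j\rangle$ with $u_i\in[-H,H]^R$ and $v_j\in[-1,1]^R$. For $\lambda=s^2/(RH^2)$ we have $u_i^TA_iu_i\le2s^2$. The Cauchy--Schwarz inequality gives $v_i^TA_i^{-1}v_i\ge\gamma^2/(2s^2)$, and we apply \eqref{eq:pot}.

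(ii) Put $\delta=\gamma^2/(8HR^{3/2})\le H$. If $n\ge2R$, apply (i) to the leading submatrix of size $2R$, with $s^2=2R\delta^2$. We get $\gamma^4/(4R\delta^2)^2\le2RH^2/\delta^2$, that is, $\gamma^4\le\gamma^4/2$, a contradiction.

(iii) Part (i) with $s=H$ gives $n\gamma^2/(3H^2)\le R\log(1+nR)\le R\sqrt{nR}$.
\end{proof}

\subsection{Tools for lower bounds}

Most of our lower bounds use the following standard testing argument.

\begin{lemma}\label{lem:needle}
Let $D=\{x_1,\dots,x_L\}$, and let $f_0,\dots,f_L\in\cF$ satisfy
\[
2\eps<|f_i(x_i)-f_0(x_i)|\le\Delta,\qquad |f_i(x_j)-f_0(x_j)|\le\Delta/\sqrt L\quad(j\ne i)
\]
for $i=1,\dots,L$. Then recovery with error $\eps$ requires $n\ge L\sigma^2/(2\Delta^2)$ samples. If $f_i(x_j)=f_0(x_j)$ whenever $j\neq i$, it also requires $n\ge L/2$.
\end{lemma}

\begin{proof}
Choose $i$ such that, on the input $f_0$, the expected number of samples at $x_i$ is at most $n/L$. No output is correct for both $f_0$ and $f_i$, so the laws of the two runs have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $1/2$. For $\sigma>0$, the chain rule bounds it by $(2\sigma^2)^{-1}\cdot2n\Delta^2/L$. Under the additional assumption, the two runs coincide until $x_i$ is sampled, so the total variation distance is at most $n/L$.
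\end{proof}

We also recall a construction from \cite{DV}. Let $p$ be a prime and let $1\le s\le p$. The normalized indicator functions of the graphs of all polynomials of degree less than $s$ over $\mathbb F_p$ are $p^s$ unit vectors $v_i\in\R^{p^2}$ with
\begin{equation}\label{eq:code}
0\le\langle v_i,v_j\rangle\le s/p\qquad(i\ne j).
\end{equation}
Almost orthogonal vectors serve a similar purpose in \cite{LSW,RHJR,ILTW}.

\section{Approximation from exact measurements}

We formulate the algorithm for measurements with an error of at most $\eta$, as we shall use it again in Section 4. In the present section $\eta=0$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\centerline{\bf Algorithm A}
\begin{itemize}
\item \emph{Input:} $f\in\cF$, accuracy $\eps$ and precision $\eta\ge0$. Initially, all elements of $\cF$ are \emph{candidates}.
\item For $i=1,2,\dots$, as long as possible, choose $x_i\in D$ at which two candidates differ by more than $2\eps$. Obtain $\tilde y_i$ with $|\tilde y_i-f(x_i)|\le\eta$, and discard all candidates $u$ with $|u(x_i)-\tilde y_i|>\eta$.
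\item \emph{Output:} the mean $\hat f$ of the pointwise supremum and infimum of the candidates.
\end{itemize}
\end{minipage}}
\medskip

The function $f$ is never discarded, so $\|f-\hat f\|_\infty\le\eps$ when the algorithm stops. It remains to bound the number of steps. Put $y_i=f(x_i)$. One of the two candidates in step $i$, which we denote by $f_i=g_i\circ P_i$, satisfies
\begin{equation}\label{eq:wit}
|f_i(x_i)-y_i|>\eps,\qquad |f_i(x_j)-y_j|\le2\eta\quad(j<i).
\end{equation}
This property passes to every subsequence of the steps.

\subsection{Lipschitz profiles}

Let $\cL_k$ be the class of all profiles which are Lipschitz with constant $1$ and take each value at most $k$ times. Let $g\in\cL_k$ and let $J$ be an open interval. At most $2k$ points are mapped to the endpoints of $J$. They divide $[-1,1]$ into intervals, each of which is contained in $g^{-1}(J)$ or disjoint from it. Therefore
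\begin{equation}\label{eq:comp}
g^{-1}(J)\text{ is a union of at most $2k+1$ intervals.}
\end{equation}

The first lemma does not involve the profile. It says that if many elements of $V$ each separate a new point from all earlier ones, then one of them takes many different values at the earlier points.

\begin{lemma}\label{lem:sep}
Let $m\ge1$, $R=\binom{d+m}{m}$ and $\theta=(\eps/(2d))^{8m}$. For $i=1,\dots,2R$, let $x_i\in D$ and $P_i\in V$ satisfy $\|P_i\|_\infty\le1$ and
\begin{equation}\label{eq:sep}
|P_i(x_i)-P_i(x_j)|\ge\eps/2\qquad(j<i).
\end{equation}
Then there are $i$ and $j_0,\dots,j_m<i$ such that the numbers $z_l=P_i(x_{j_l})$ satisfy
\begin{equation}\label{eq:leja}
\prod_{l'<l}|z_l-z_{l'}|>\theta\qquad(l=1,\dots,m).
\end{equation}
\end{lemma}

\begin{proof}
Suppose the contrary. For $i\ge2$ let $Z_i=\{P_i(x_j):j<i\}$. Pick any $z_0\in Z_i$, and then pick $z_1,z_2,\ldots\in Z_i$ satisfying the inequality in \eqref{eq:leja} as long as this is possible. The process ends with at most $m$ points. Let $q_i$ be the monic polynomial with these zeros. Then $|q_i|\le\theta$ on $Z_i$. We also put $q_1=1$.

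The functions $q_i\circ P_i$ are polynomials of degree at most $m$ in a basis of $V$. Hence the matrix $M_{ij}=q_i(P_i(x_j))$ has rank at most $R$. Moreover,
\[
|M_{ij}|\le2^m,\qquad |M_{ii}|\ge(\eps/2)^m,\qquad |M_{ij}|\le\theta\quad(j<i).
\]
Since $R\le(2d)^m$, we have $\theta\le(\eps/2)^{2m}/(8\cdot2^mR^{3/2})$. This contradicts Lemma \ref{lem:rank}(ii).
\end{proof}

\begin{theo}\label{thm:lip}
There is an absolute constant $C$ such that, for $\cG=\cL_k$ and for all $D$ and $V$ with $\dim V\le d$, Algorithm A with $\eta=0$ stops after at most $(2d/\eps)^{Ck^2}$ steps. Thus
\[
N_0(\eps,d,\cL_k)\le(2d/\eps)^{Ck^2}.
\]
Conversely, $N_0(\eps,d,\cL_k)\ge\frac12\binom dk$ for $\eps<1/(2k)$.
\end{theo}

\begin{proof}
Put $m=2k+1$ and take $R$ and $\theta$ from Lemma \ref{lem:sep}. Divide $[-1,1]$ into at most $5/\eps$ intervals of length at most $\eps/2$. We fix one of them and consider only the steps with $y_i$ in this interval. Suppose there are at least $n$ of them, and keep the first $n$. For $j<i$, \eqref{eq:wit} gives
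\[
|P_i(x_i)-P_i(x_j)|\ge|f_i(x_i)-y_j|>\eps/2.
\]
So Lemma \ref{lem:sep} applies to any $2R$ of these steps.

\emph{Step 1: forming groups.} No $2R$ steps have the same value $y_j$. Otherwise the lemma would produce $m+1$ distinct points in one level set of some $g_i$. We go through the distinct values in increasing order, collect the corresponding steps, and close a group as soon as it contains at least $2R$ steps. Each group has fewer than $4R$ elements. We obtain $L\ge n/(4R)-1$ groups, whose values lie in pairwise disjoint open intervals $J_1,\dots,J_L$.

In the group number $\nu$, the lemma provides an index $i_\nu$ and points $x_{\nu,0},\dots,x_{\nu,m}$, which belong to the group and were sampled before step $i_\nu$. We renumber the groups so that $i_1<\dots<i_L$.

\emph{Step 2: a matrix of Vandermonde determinants.} For $P\in V$ put
\[
W_\nu(P)=\prod_{0\le l'<l\le m}\bigl(P(x_{\nu,l})-P(x_{\nu,l'})\bigr).
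\]
This is a homogeneous polynomial on $V$ of degree $K=\binom{m+1}2$. Hence the $L\times L$ matrix $M_{\mu\nu}=W_\nu(P_{i_\mu})$ has rank at most $d^K$. Its entries are bounded by $2^K$, and $|M_{\mu\mu}|\ge\theta^m$ by \eqref{eq:leja}.

Fix $\mu$ and put $E_\nu=g_{i_\mu}^{-1}(J_\nu)$. If $\nu<\mu$, the points $x_{\nu,l}$ were sampled before step $i_\mu$. By \eqref{eq:wit}, all the $m+1$ numbers $P_{i_\mu}(x_{\nu,l})$ then lie in $E_\nu$. By \eqref{eq:comp}, two of them lie in a common interval contained in $E_\nu$. It follows that $|M_{\mu\nu}|\le2^{K-1}|E_\nu|$. The sets $E_\nu$ are disjoint subsets of $[-1,1]$, and so
\[
\sum_{\nu<\mu}|M_{\mu\nu}|\le2^K.
\]
Lemma \ref{lem:rank}(iii) yields $L\le L_0:=9\,d^{3K}2^{4K}\theta^{-4m}$. The total number of steps is therefore at most $(5/\eps)\cdot4R(L_0+1)\le(2d/\eps)^{Ck^2}$.

\emph{Step 3: the lower bound.} Let $D\subset\R^d$ consist of the indicator vectors $\mathbf 1_T$ of the sets $T\subset\{1,\dots,d\}$ with $k$ elements, and let $V$ be the space of linear functions. For each such set $S$ put $P_S(\mathbf 1_T)=\#(S\cap T)/k$. Let $g$ be the piecewise linear function with slopes $\pm1$ which has the zeros $0,\frac1k,\dots,\frac{k-1}k$ and turns exactly at the midpoints between consecutive zeros. It has $k$ monotone pieces, so $g\in\cL_k$, and $|g(1)|=1/k$. The function $g\circ P_S$ vanishes on $D$ except at $\mathbf 1_S$. We apply Lemma \ref{lem:needle} with $f_0=g\circ0=0$.
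\end{proof}

\begin{remark}
(i) The Lipschitz condition was used only for continuity and to obtain \eqref{eq:sep}. Any common modulus of continuity can replace it, with the corresponding change in the dependence on $\eps$.

(ii) The theorem applies in particular to ridge functions on the ball and on the cube. So the curse of dimension proved in \cite{MUV,DM} cannot be produced by profiles of bounded valence, however small their derivatives are.

(iii) We do not know the optimal exponent of $d$ for $\cL_k$. The theorem places it between $k$ and $Ck^2$.
\end{remark}

\subsection{Analytic profiles}

For analytic profiles we can determine the exponent. Let $0<\rho,\kappa\le1$ and let $\Omega_\rho$ be the set of all $z\in\mathbb C$ with $\operatorname{dist}(z,[-1,1])<\rho$. The class $\cA_k=\cA_k(\rho,\kappa)$ consists of the profiles $g$ with $\operatorname{osc}_{[-1,1]}g\ge\kappa$ which extend holomorphically to $\Omega_\rho$, are bounded by $1$ there, and take each value at most $k$ times in $\Omega_\rho$, counted with multiplicity. Every non-constant real-analytic function on $[-1,1]$ has a multiple in one of these classes. In this subsection, constants depend only on $k,\rho,\kappa$.

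We replace the equation $g(t)=y$ by a polynomial equation of degree $k$ in $t$. This requires a uniform version of the Weierstrass preparation theorem.

\begin{lemma}\label{lem:prep}
There are $b,C>0$ with the following property. For each $g\in\cA_k$ and $y_0\in[-1,1]$ there is a function $Q(t,y)=t^k+\sum_{l<k}c_l(y)t^l$ such that
\[
C^{-1}|g(t)-y|\le|Q(t,y)|\le C|g(t)-y|\qquad(t\in[-1,1],\ |y-y_0|<2b).
\]
The $c_l$ are holomorphic and bounded by $C$ in the disc $|y-y_0|<2b$, and real for real $y$.
\end{lemma}

\begin{proof}
There is $b>0$ such that for every pair $(g,y_0)$ we have $|g-y_0|\ge3b$ on some curve $\Gamma=\partial\Omega_{\rho'}$ with $\rho/4\le\rho'\le\rho/2$. Indeed, take otherwise a sequence of counterexamples with $b\to0$. By Montel's theorem, a subsequence converges locally uniformly to a pair $(g,y_0)$, and $g$ is non-constant as its oscillation is at least $\kappa$. Then $g-y_0$ has finitely many zeros in $\overline{\Omega_{\rho/2}}$. One of the curves avoids them, which contradicts the choice of the sequence.

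Let $|y-y_0|<2b$, so that $b\le|g-y|\le4$ on $\Gamma$. By Rouch\'e's theorem, the number $m\le k$ of zeros of $g-y$ inside $\Gamma$ does not depend on $y$. Let $W(\cdot,y)$ be the monic polynomial with these zeros. Their power sums
\[
\frac1{2\pi i}\int_\Gamma\frac{z^sg'(z)}{g(z)-y}\,dz
\]
are holomorphic in $y$, and hence so are the coefficients of $W$. These are bounded, and by symmetry they are real for real $y$.

Cauchy's estimate gives $|g'|\le2/\rho$ on the convex set $\overline{\Omega_{\rho/2}}$. So the zeros have distance at least $b\rho/2$ from $\Gamma$, and $(b\rho/2)^k\le|W|\le3^k$ on $\Gamma$. The quotient $(g-y)/W(\cdot,y)$ is holomorphic and has no zeros on or inside $\Gamma$. By the maximum principle, both it and its reciprocal are bounded by a constant there. We put $Q(t,y)=(t-2)^{k-m}W(t,y)$.
\end{proof}

\begin{theo}\label{thm:an}
Algorithm A with $\eta=0$ gives
\[
N_0(\eps,d,\cA_k)\le C\bigl(d^k+d^{k-1}\log(2/\eps)\bigr).
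\]
If $\kappa\le9^{-k}$ and $2\eps<9^{-k}$, then $N_0(\eps,d,\cA_k)\ge\frac12\binom dk$. If, in addition, $d\ge k$ and $\eps\ge e^{-d}$, then $N_0(\eps,d,\cA_k)$ is of the exact order $d^k$.
\end{theo}

\begin{proof}
We cover $[-1,1]$ by a constant number of intervals $[y_0-b,y_0+b]$ and consider only the steps with $y_i$ in one of them. Let $Q_i$ belong to $(g_i,y_0)$ by Lemma \ref{lem:prep}. By \eqref{eq:wit}, the numbers $Q_i(P_i(x_j),y_j)$ vanish for $j<i$, have modulus at least $c\eps$ for $j=i$, and are all bounded by $C$.

Replace each coefficient $c_l$ of $Q_i$ by its Taylor polynomial at $y_0$ of degree less than $S$. This changes the numbers by at most $C2^{-S}$, and produces a matrix of the form
\[
M_{ij}=P_i(x_j)^k+\sum_{l<k}\sum_{s<S}c_{i,l,s}\,P_i(x_j)^l\,(y_j-y_0)^s.
\]
The $l$-th powers of the elements of $V$ span a space of dimension at most $d^l$. Hence the rank of $M$ is at most $R=d^k+kSd^{k-1}$. For $S=\lceil C'\log(2d/\eps)\rceil$ with a large constant $C'$, the error $C2^{-S}$ is an arbitrarily small multiple of $\eps^2R^{-3/2}$. Lemma \ref{lem:rank}(ii) then shows that there are fewer than $2R$ steps. As $\log d\le d$, the upper bound follows.

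For the lower bound we repeat Step 3 of the previous proof with $g(t)=3^{-k}\prod_{j=0}^{k-1}(t-j/k)$. This polynomial is bounded by $1$ on $\Omega_1$, and $g(1)=3^{-k}k!/k^k\ge9^{-k}$.
\end{proof}

\section{Approximation with noisy measurements}

Suppose that an algorithm needs at most $T$ values of $f$ with prescribed precisions. To obtain $f(x)$ with precision $\eta>0$, we average
\begin{equation}\label{eq:rep}
1+\bigl\lfloor8\sigma^2\eta^{-2}\log(40T)\bigr\rfloor
\end{equation}
samples and round to the nearest multiple of $\eta$. By the Gaussian tail bound, all $T$ values have the required precision with probability at least $19/20$. The rounding leaves only countably many histories, so that no question of measurability arises. An algorithm which would exceed its budget is stopped with an arbitrary output.

\subsection{Profiles without flat points}

Very small variations of a profile are invisible under noise. For $\beta\ge1$ and $0<\kappa\le1$, we therefore consider the class $\cL_k(\beta,\kappa)$ of all $g\in\cL_k$ with
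\begin{equation}\label{eq:osc}
\operatorname{osc}_Ig\ge\kappa|I|^\beta\qquad\text{for every interval }I\subset[-1,1].
\end{equation}

\begin{theo}\label{thm:noise}
There is an absolute constant $C$ such that
\[
N_\sigma\bigl(\eps,d,\cL_k(\beta,\kappa)\bigr)\le(1+\sigma^2)\,\kappa^{-4}\,(2d/\eps)^{C\beta k}.
\]
\end{theo}

\begin{proof}
Put $m=2k+1$, take $R$ and $\theta$ from Lemma \ref{lem:sep}, and run Algorithm A with
\[
\eta=\kappa(2^{-m}\theta)^\beta/6\le\eps/6.
\]
Suppose that $2R$ of the values $y_i$ lie in an interval of length $\eta$. For these steps, \eqref{eq:wit} gives $|f_i(x_i)-f_i(x_j)|>\eps-3\eta$ if $j<i$, and hence \eqref{eq:sep}. Let $i$ and $z_0,\dots,z_m$ be given by Lemma \ref{lem:sep}.

The values $g_i(z_l)$ lie in an open interval $J$ of length $6\eta$. By \eqref{eq:comp} and \eqref{eq:osc}, the set $g_i^{-1}(J)$ is a union of at most $m$ intervals of length at most $2^{-m}\theta$. Two of the $z_l$ lie in the same one, which contradicts \eqref{eq:leja}. So the algorithm makes at most $T=6R/\eta$ steps, and \eqref{eq:rep} finishes the proof.
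\end{proof}

The proof allows arbitrary errors of size $\eta$. Algorithm A is therefore also stable under deterministic perturbations of this size.

We call $t_0\in[-1,1]$ a \emph{flat point} of $g$ if $g^{(l)}(t_0)=0$ for all $l\ge1$.

\begin{cor}\label{cor:flat}
Let $g\in C^\infty([-1,1])$ be a non-constant profile and let $\sigma>0$. If $g$ has no flat point, then $N_\sigma(\eps,d,\{g\})$ is bounded by a polynomial in $d$ and $1/\eps$. If $g$ has a flat point, then for every sufficiently small fixed $\eps$ it grows faster than any power of $d$.
\end{cor}

\begin{proof}
Suppose there is no flat point. By compactness, there are $\beta,c$ and a finite partition of $[-1,1]$ into intervals, on each of which $|g^{(l)}|\ge c$ for some $1\le l\le\beta$. By Rolle's theorem, $g$ has bounded valence. Every interval $I$ meets one of the pieces in an interval of length at least $c|I|$. The mean value theorem for the $l$-th difference on this interval gives $\operatorname{osc}_Ig\ge c|I|^\beta$. Thus Theorem \ref{thm:noise} applies to a multiple of $g$.

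Now let $t_0$ be flat. Choose $t_1$ with $\Delta=|g(t_1)-g(t_0)|>0$, let $\eps<\Delta/2$ and fix $s\in\mathbb N$. For large $d$ there is a prime $p\ge s$ with $\sqrt d/2\le p\le\sqrt{d-1}$. With the $L=p^s$ vectors from \eqref{eq:code} we put $x_j=(1,v_j)$, and we consider the linear functions
\[
P_0(x_j)=t_0,\qquad P_i(x_j)=t_0+(t_1-t_0)\langle v_i,v_j\rangle.
\]
Let $f_i=g\circ P_i$. Then $|f_i(x_i)-f_0(x_i)|=\Delta$. For $j\ne i$ and large $p$, Taylor's formula gives $|f_i(x_j)-f_0(x_j)|\le C_{g,s}\,p^{-s}\le\Delta/\sqrt L$. Lemma \ref{lem:needle} yields $N_\sigma\ge(\sqrt d/2)^s\sigma^2/(2\Delta^2)$, and $s$ was arbitrary.
\end{proof}

\begin{remark}
A smooth strictly increasing profile with a flat point is thus tractable from exact values, but not from noisy ones. If $g$ is even constant near $t_0$, the same construction and the second part of Lemma \ref{lem:needle} give a superpolynomial bound for $\sigma=0$. In particular, a condition at a single point, such as $g'(0)>0$, is not sufficient on general domains.
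\end{remark}

\subsection{Increasing profiles}

Let $r\ge2$ be an integer and let $0<\kappa\le1/4$. We denote by $\cM_r$ the class of all $g\in W^r_\infty([-1,1])$ with $g'\ge\kappa$ and $\|g^{(l)}\|_\infty\le1$ for $l=0,\dots,r$. The smoothness assumed in \cite{KV} corresponds to $r=2$. In this subsection, constants depend only on $r$ and $\kappa$. We assume that $\eps\le1/16$ and put
\[
\Lambda=\log(d/\eps),\qquad n_*=(\sqrt d/\eps)^{1/r}.
\]

As in the transformation models of statistics \cite{BF}, we pass to the inverse $h=g^{-1}$. It satisfies $h'\ge1$, and its derivatives up to the order $r$ are bounded by $C$. We extend it to $[-2,2]$ so that $h'\ge1/2$ and $\|h\|_{W^r_\infty}\le C$. To do so, continue $h'$ by its Taylor polynomials of degree $r-2$ at the endpoints, and join these to the constant $1$ by a smooth cut-off on intervals of a small fixed length. Since $t=h(g(t))$, we have
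\begin{equation}\label{eq:inv}
\tfrac12|g(t)-y|\le|t-h(y)|\le C|g(t)-y|\qquad(t,y\in[-1,1]).
\end{equation}

At points with nearly equal values of $f$, a suitable linear combination eliminates $h$ and leaves an approximate linear equation for $P$. These equations need a precision of about $\eps/\sqrt d$, but only about $d$ of them are required. We therefore measure most points coarsely and refine a random selection. With a large constant $K$ we put
\[
B=\lceil K\Lambda\rceil,\quad\delta=\frac{\eps}{B^2\sqrt d},\quad w=\delta^{1/r},\quad\eta=\min\Bigl(w,\frac\eps B\Bigr),\quad\alpha=\min(1,dw).
\]

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\centerline{\bf Algorithm B}
\begin{itemize}
\item \emph{Input:} $f\in\cF$ with $\cG=\cM_r$, and accuracy $\eps$.
\item Divide $[-2,2]$ into at most $5/w$ cells of length at most $w$. Give each an empty list.
\item Run Algorithm A with precision $\eta$, with the following additions to step $i$.
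\begin{itemize}
\item Append $i$ to the list of the cell containing $\tilde y_i$.
\item Toss a coin which shows heads with probability $\alpha$. On heads, measure all points of this list with precision $\delta$, and discard the candidates which differ from one of the new values by more than $\delta$.
\item If the list has $B$ entries, empty it.
\end{itemize}
\item \emph{Output:} $\hat f$ as in Algorithm A.
\end{itemize}
\end{minipage}}
\medskip

\begin{theo}\label{thm:mon}
For all $d\ge1$, $\sigma\ge0$ and $0<\eps\le1/16$,
\[
c\,\Lambda^{-1}\Phi\le N_\sigma(\eps,d,\cM_r)\le C\Lambda^7\Phi,\qquad
\Phi=d\Bigl(1+\frac{\sigma^2d}{\eps^2}\Bigr)+n_*\Bigl(1+\frac{\sigma^2}{\eps^2}\Bigr).
\]
The upper bound is attained by Algorithm B.
\end{theo}

\begin{proof}
In Steps 1 and 2 we assume that all measurements have the required precision.

\emph{Step 1: eliminating the profile.} Consider a list whose cell has the centre $y^0$. For its entries put $\tau_j=(y_j-y^0)/(2w)\in[-1,1]$ and $\phi_j=(1,\tau_j,\dots,\tau_j^{r-1})^T$. We call step $i$ \emph{regular} if
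\[
\phi_i^TA^{-1}\phi_i\le1,\qquad A=\delta^2I+\sum_j\phi_j\phi_j^T,
\]
where $j$ runs over the earlier entries of the current list. By \eqref{eq:pot}, a full list contains at most $r\log_2(1+B/\delta^2)$ steps which are not regular. This is at most $B/2$ if $K$ is large.

For a regular step put $c_j=\phi_j^TA^{-1}\phi_i$ and $e=\delta A^{-1}\phi_i$. Then
\[
\phi_i=\sum_jc_j\phi_j+\delta e,\qquad\sum_jc_j^2+\|e\|_2^2\le1,
\]
and so $\sum_j|c_j|\le\sqrt B$. For functions $u$ on $D$ define $\ell_i(u)=u(x_i)-\sum_jc_ju(x_j)$. If $h$ is the extended inverse of any profile in $\cM_r$, Taylor's formula at $y^0$ gives $|h(y_j)-\langle\zeta,\phi_j\rangle|\le Cw^r=C\delta$ on the list, with $\|\zeta\|_2\le C$. Hence
\begin{equation}\label{eq:elim}
|\ell_i(h\circ f)|\le C\sqrt B\,\delta.
\end{equation}

\emph{Step 2: counting useful steps.} A step is \emph{useful} if it is regular and its coin shows heads. Let $h_i$ be the extended inverse of $g_i$ and put $u_i=P_i-h_i\circ f$. By \eqref{eq:wit} and \eqref{eq:inv}, we have $|u_i(x_i)|>\eps/2$, and $|u_i(x_j)|\le C\eta$ for $j<i$. If $x_j$ was measured again before step $i$, then even $|u_i(x_j)|\le C\delta$. Together with \eqref{eq:elim}, this gives for useful steps $i<i'$ and large $K$
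\[
|\ell_i(P_i)|\ge\eps/2-C\sqrt B(\eta+\delta)\ge\eps/4,\qquad|\ell_i(P_{i'})|\le C\sqrt B\,\delta.
\]
Suppose that there are $dB$ useful steps. The matrix $M_{i'i}=\ell_i(P_{i'})$ indexed by them has rank at most $d$, and its entries are bounded by $2\sqrt B$. In each row, the sum of squares to the left of the diagonal is at most $CdB^2\delta^2=C\eps^2/B^2\le\eps^2/32$. Lemma \ref{lem:rank}(i) gives $2^B\le1+128\,d^2B^2/\eps^2$, which is false for large $K$. So there are fewer than $dB$ useful steps.

\emph{Step 3: the cost.} Whether a step is regular is decided before its coin is tossed. The coins of the regular steps can thus be drawn from a separate independent sequence, in which the waiting time for $dB$ heads has mean $dB/\alpha$. With probability at least $19/20$ this waiting time is at most $20dB/\alpha$, and it bounds the number of regular steps. At most $5B/w$ steps belong to unfinished lists. Hence the total number of steps is at most
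\[
T=5B/w+40dB/\alpha\le CB(d+1/w).
\]
With probability at least $19/20$, these steps produce at most $20\alpha T\le CBd$ heads. Each head causes at most $B$ fine measurements. We use \eqref{eq:rep} with $2BT$ in place of $T$. Then Algorithm B succeeds with probability at least $17/20$ within
\[
C\Lambda\Bigl[B(d+1/w)\bigl(1+\sigma^2\eta^{-2}\bigr)+B^2d\bigl(1+\sigma^2\delta^{-2}\bigr)\Bigr]
\]
samples. We have $\eta\ge\delta$, $1/w\le Bn_*$ and $\eta^{-2}\le B^2(n_*^2+\eps^{-2})$. Moreover, $n_*^3\le d^2/\eps^2$ because $r\ge2$. So the number of samples is at most $C\Lambda^7\Phi$.

\emph{Step 4: the first term of the lower bound.} We use the profile $g_0(t)=t/2$ and linear functions $P$. On the canonical basis of $\R^d$, Lemma \ref{lem:needle} with $f_0=0$ and $f_i(x)=3\eps\langle e_i,x\rangle$ gives $N_\sigma\ge d/2$.

For $\sigma>0$, consider $f_b(x)=8\eps\langle b,x\rangle/d$ on $[-1,1]^d$, where $b\in\{\pm1\}^d$. If $\|\hat f-f_b\|_\infty\le\eps$, the member of this family closest to $\hat f$ has at most $d/8$ wrong signs. The expected number of wrong signs is thus at most $3d/8$. By Assouad's lemma \cite[Chapter 2]{Ts}, it is at least $d(1-v)/2$ for some $b$, where $v$ is the largest total variation distance between runs whose inputs differ in one sign. So $v\ge1/4$. The Kullback--Leibler divergence of two such runs with $n$ samples is at most $128n\eps^2/(\sigma d)^2$. Pinsker's inequality gives $n\ge c\sigma^2d^2/\eps^2$.

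\emph{Step 5: the second term of the lower bound.} By Step 4 we may assume that $n_*\ge C\Lambda$ with a large constant $C$. Fix a smooth function $0\le\psi\le1$ which equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put $s=\lceil2\Lambda\rceil$.

Let first $d\ge64s^2$. Take a prime $p$ with $\sqrt d/2\le p\le\sqrt{d-1}$. Put $\mu=s/p\le1/4$ and $L=\lfloor c_0(\eps\mu)^{-1/r}\rfloor$ with a small constant $c_0$. Then $cn_*/\Lambda\le L\le n_*\le p^s$. With $L$ of the vectors \eqref{eq:code}, let $D$ consist of the points $x_j=(j/(2L),v_j)$. We put $f_0(x_j)=g_0(j/(2L))$ and $f_i=g_i\circ P_i$, where
\[
P_i(x_j)=\frac j{2L}+6\eps\langle v_i,v_j\rangle,\qquad
g_i(t)=\frac t2-3\eps\sum_{j\ne i}\langle v_i,v_j\rangle\,\psi(2Lt-j).
\]
The $P_i$ are linear and bounded by $1$ on $D$. The bumps have disjoint supports, so the derivatives of $g_i-g_0$ of orders $0,\dots,r$ are bounded by $C\eps\mu L^r\le1/4$. Hence $g_i\in\cM_r$. As $12L\eps\mu\le1/4$, the $j$-th bump equals $1$ at $P_i(x_j)$ for $j\ne i$. This gives
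\[
f_i(x_j)=f_0(x_j)\quad(j\ne i),\qquad\tfrac94\eps\le f_i(x_i)-f_0(x_i)\le3\eps.
\]
By Lemma \ref{lem:needle}, $N_\sigma\ge cL(1+\sigma^2/\eps^2)$.

If $d<64s^2$, then $L=\lfloor c_0\eps^{-1/r}\rfloor$ satisfies $L\ge cn_*/\Lambda$. The same conclusion follows with $x_j=j/(2L)\in\R$, $P_i(x)=x$ and $g_i(t)=t/2+3\eps\psi(2Lt-i)$.
\end{proof}

\begin{remark}
On the cube, the method of \cite{KV} followed by spline approximation recovers ridge functions with profiles in $\cM_r$ from $d+1+C\eps^{-1/r}$ exact values. Theorem \ref{thm:mon} shows that, up to logarithms, passing to the worst domain multiplies the last term by exactly $d^{1/(2r)}$.
\end{remark}

\section{Approximation of translated radial functions}

Since $V$ was arbitrary, other inner structures need no separate analysis. Let $D$ be any subset of the closed Euclidean unit ball of $\R^d$, and let
\begin{equation}\label{eq:rad}
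f(x)=g(\|a-x\|_2^2),\qquad\|a\|_2\le1,
\end{equation}
where $a$ and $g$ are unknown and $t\mapsto g(2t+2)$ belongs to $\cG$.

\begin{cor}
The functions \eqref{eq:rad} can be recovered with error $\eps$ from $N_\sigma(\eps,d+2,\cG)$ samples. For $\cG=\cL_k$ and $\cG=\cA_k$, with $\eps$ and $\kappa$ as in the lower bounds of Section 3, there is a set $D$ on which at least $\frac12\binom{d-1}k$ exact values are needed.
\end{cor}

\begin{proof}
The function $P(x)=\frac12\|a-x\|_2^2-1$ is bounded by $1$ and lies in the span of the constants, the $d$ coordinates and $\|x\|_2^2$. This proves the upper bound.

For the lower bound let $D$ consist of the vectors $\mathbf 1_T/\sqrt k$, where $T\subset\{1,\dots,d-1\}$ has $k$ elements. The centre $a=\mathbf 1_S/\sqrt k$ gives $P=-\#(S\cap T)/k$, and the centre $a=e_d$ gives $P=0$. We apply Lemma \ref{lem:needle} with the reflections of the profiles used in Section 3.
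\end{proof}

\begin{remark}
In contrast to \cite{KV}, neither $\|a\|_2=1$ nor $g'(1)\ne0$ is required. Taking for $V$ all quadratic polynomials, we obtain the same upper bounds, with $\binom{d+2}2$ in place of $d+2$, for $g(\|A(x-a)\|_2^2)$ with an unknown matrix $A$ of operator norm at most $1$. This includes the linear sleeve functions of \cite{Ke}, where $A$ is an orthogonal projection.
\end{remark}

\end{document}
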